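\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator{\defect}{defect}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Info}{Info}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\opt}{opt}

\title{Agnostic Decision Tree Learning on Arbitrary Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classification and regression trees are used on noisy data with categorical features, where a split may send any subset of a feature's values to the left. Recent guarantees for top-down induction on product spaces (Soltani Moakhar et al., ICML 2026) need Boolean features and labels computed exactly by a small tree. We remove both assumptions. For every product distribution over finite alphabets, and with no assumption on the labels, we give a top-down algorithm with label queries whose error is within $\epsilon$ of the best tree of size $s$. Its tree has $s^{\log s\cdot\poly(1/\epsilon)}$ leaves, regardless of the number of features, categories or classes. Its running time is polynomial in these three numbers and, for fixed $\epsilon$, quasi-polynomial in $s$. The result follows from an algorithmic regularity lemma for trees: cutting every leaf of the output into $s$ further boxes lowers the squared loss by at most $\epsilon$. Weak regularity gives a number of leaves exponential in $s$, already for two features. As a consequence, given any Boolean matrix and any product distribution, one can find in polynomial time a communication protocol whose length is polynomial in the distributional communication complexity, at an additive cost $\epsilon$ in error.
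\end{abstract}

\section{Introduction}

Top-down induction is the standard way to fit a decision tree \cite{cart,c45}, and a line of theoretical work asks how large its trees must be. Blanc, Lange and Tan \cite{blt} considered targets computed by a tree with $s$ leaves. They proved that, on the uniform Boolean cube, splitting on the most influential variable reaches any constant error with $s^{O(\log s)}$ leaves. Soltani Moakhar, Ghahremani, Banihashem and Hajiaghayi \cite{source} took this analysis to product distributions on the cube, with a bound in terms of the maximum and average depth of the target. They ask for guarantees beyond Boolean features, and for a bound in terms of $s$ alone.

Both analyses assume that a small tree explains the labels perfectly. In applications the labels are noisy, they may be real numbers or one of many classes, and a feature may have thousands of unordered values. This paper shows that independence of the features is enough, by itself, to obtain the bound $s^{O(\log s)}$ at any constant accuracy.

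\subsection{The Greedy Heuristic and Subset Splits}

Let the input range over $\Omega=\Omega_1\times\dots\times\Omega_n$, where the $\Omega_i$ are finite sets. As in CART \cite{cart}, a node tests whether $x_i\in A$ for some $A\subseteq\Omega_i$. The inputs that reach a node form a \emph{box} $R_1\times\dots\times R_n$.

The proofs in \cite{blt,source} track a quantity that the learner can estimate, and show that some split lowers it noticeably. With large alphabets this step fails for both total influence and Gini impurity. There is a target with $s$ leaves on two features for which every root split changes them by only $O(1/s)$ (Appendix~\ref{app:ip}).

One can look further ahead, find a box on which the label is biased, and split along its sides. Noise undermines this plan. An adversary can relabel a small box at almost no cost in error, and the most biased boxes then need have nothing to do with the best tree.

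Our rule therefore uses many boxes at once. At each leaf it computes a distribution over boxes that covers the leaf almost evenly and explains as much of the label as possible. It then splits on a random side of a random box. We show that this split carries information about \emph{every} small tree that still predicts the label at that leaf, although the algorithm never finds such a tree.

\subsection{Our Contributions}

Labels are vectors $Y$ in the unit ball of $\mathbb{R}^k$, and $\loss(f)=\E\|Y-f(x)\|^2$. Taking $k=1$ gives regression. With one-hot labels, the loss of an optimally labeled tree is its Gini impurity. An \emph{$s$-refinement} of a tree is a partition obtained by cutting each leaf into at most $s$ boxes. Write $m=\sum_i|\Omega_i|$.

\begin{theorem}[Main Result]\label{thm:main}
Let $\mu$ be any product distribution on $\Omega$, and let $Y$ depend on $x$ in any way. Given $s\ge2$ and $\epsilon,\delta\in(0,1/2)$, a randomized top-down algorithm with samples from $\mu$ and label queries runs in time
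\[
\poly(m,k,\log(1/\delta))\cdot\exp\bigl(\poly(\log s,1/\epsilon)\bigr)
\]
and returns a tree $T$ with at most $s^{O(\log s/\epsilon^5)}$ leaves. With probability at least $1-\delta$,
\[
\loss(T)\le\loss(f)+\epsilon
\]
for every $f$ that is constant on the parts of some $s$-refinement of $T$.
\end{theorem}

The comparison class contains every tree with $s$ leaves, and every function that is constant on the parts of a partition into $s$ boxes, hierarchical or not. The theorem also says that growing a new tree of size $s$ below each leaf of $T$ would barely help. In this sense it is a regularity lemma whose partition is a decision tree.

\begin{corollary}[Agnostic Classification]\label{cor:class}
Suppose that the label is one of $k$ classes, and let $\opt_s$ be the least misclassification probability of a tree with at most $s$ leaves. Within the time bound of Theorem~\ref{thm:main}, and with probability $1-\delta$, one can find a tree with $s^{O(\log s/\epsilon^{10})}$ leaves and error at most $\opt_s+\epsilon$.
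\end{corollary}

The coefficient of $\opt_s$ is one, so the statement has content even when the best tree is only slightly better than guessing. No depth parameter appears. One can also compete with trees of average depth $\Delta_{opt}$, since cutting such a tree at depth $\Delta_{opt}/\epsilon$ affects at most an $\epsilon$ fraction of inputs. For constant $\epsilon$ this gives size $\exp(O(\Delta_{opt}^2))$. The bound of \cite{source}, for the influence rule and noiseless Boolean data, is $\exp(O(\Delta_{opt}D_{opt}))$, where $D_{opt}$ is the maximum depth.

\subsection{Broader Context of Decision Tree Learning}

A tree with subset splits on two features is a deterministic two-party communication protocol. Let $D^\mu_\eta(f)$ be the least worst-case length of such a protocol that errs on $f$ with probability at most $\eta$ under $\mu$. Because Theorem~\ref{thm:main} makes no assumption on the labels, it applies to every communication problem.

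\begin{corollary}[Finding Short Protocols]\label{cor:cc}
Suppose we are given the table of $f:[N]\times[N]\to\{0,1\}$, a product distribution $\mu$, $\eta\ge0$ and $\epsilon\in(0,1/2)$. Let $d=\max\{1,D^\mu_\eta(f)\}$. With probability at least $2/3$, one can find a deterministic protocol with error at most $\eta+\epsilon$ under $\mu$ and
\begin{enumerate}
\item length $O(d^2/\epsilon^{10})$, in time $\poly(N)\cdot\exp(\poly(d/\epsilon))$; or
\item length $\poly(d/\epsilon)$, in time $\poly(N)$.
\end{enumerate}
\end{corollary}

The matrix may have full rank and no short exact protocol. To our knowledge, earlier polynomial-time methods guarantee only a length exponential in $d$, or the trivial length $\log_2N+O(1)$.

\section{Related Works}

\paragraph{Agnostic learning of trees.}
For monotone targets on the uniform cube, impurity heuristics reach error $\opt_s+\epsilon$ with $s^{O(\log s/\epsilon^2)}$ leaves, and a similar bound holds against balanced threshold trees on real features \cite{bltagn}. For general targets on the uniform cube, a higher-order splitting rule reaches $O(\opt_s)+\epsilon$ at quasi-polynomial size \cite{bglt}. With queries, error $\opt_s+\epsilon$ is achievable there in polynomial time by a hypothesis that is not a tree \cite{gkk}, and in almost polynomial time by a tree of size $s$ \cite{blqt}. In that setting \cite{blqt} is stronger than Corollary~\ref{cor:class}. These methods, like the algorithm of Ehrenfeucht and Haussler \cite{eh}, do not give bounds independent of the alphabet. After encoding categories as bits, a single subset test can require a number of leaves that grows with $|\Omega_i|$.

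\paragraph{Regularity.}
The weak regularity lemma of Frieze and Kannan \cite{fk} is independent of the alphabet. To compete with $s$ boxes on two features, one applies it with accuracy $\epsilon/s$ and obtains $2^{O(s^2/\epsilon^2)}$ parts. Bedaywi et al.~\cite{behr} use regularity-based coarsening to compute protocols for general communication games. Corollary~\ref{cor:cc} concerns the narrower case of independent inputs and prediction error. The \emph{existence} of a tree as in Theorem~\ref{thm:main}, with $s^{1/\epsilon}$ leaves, follows from the usual energy increment argument. The difficulty is to find one.

\paragraph{Communication complexity.}
Harsha, Jain and Radhakrishnan \cite{hjr} showed that, under product distributions, the partition bound yields a protocol of roughly quadratic length. Their protocol asks about the sides of large rectangles, and we borrow this idea. Their result starts from a solution of an exponentially large linear program and does not preserve the error. Kol \cite{kol} and Sherstov \cite{sherstov} compress a given protocol under product distributions. Computing worst-case deterministic complexity from the matrix is hard \cite{kw,hil,ghm}.

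\paragraph{Techniques we use.}
Lemma~\ref{lem:sides} is a form of Jayram's Hellinger inequality \cite{jayram}, as used by Braverman et al.~\cite[Lemma~2]{bgmnw}. We include a short proof. Comparing the information in a split with its entropy is the idea of Quinlan's gain ratio \cite{c45}. Our search for a single box combines exhaustive sampling \cite{akk,ggr}, the sorted-category rule of CART \cite{cart}, and noisy influences \cite{odonnell,bglt}. Covers are computed by online gradient descent \cite{zinkevich}. The main new step is Lemma~\ref{lem:score}, which shows that a near-optimal cover is informative about every partition that predicts the label.

\section{Preliminaries}

\paragraph{Setting.}
The learner may draw $x\sim\mu=\mu_1\times\dots\times\mu_n$. It may also query any $x\in\Omega$ and receive an independent sample of $Y$ given $x$. Deterministic labels, including adversarially corrupted ones, are a special case. Put $g(x)=\E[Y\mid x]$. Arithmetic operations have unit cost.

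Until the end of the proof of Theorem~\ref{thm:main}, we assume that $\mu$ is known, and we delete values of probability zero. Logarithms in entropies are natural.

\paragraph{Notation.}
A box $R=R_1\times\dots\times R_n$ is always nonempty, and its side $R_i$ is \emph{proper} if $R_i\ne\Omega_i$. For a function $F$, write $F_R=\E[F(x)\mid x\in R]$. A box with the conditioned measure is again a product space. So all definitions and lemmas below also apply inside any leaf.

For a partition $\cP$ into boxes, let $\Pi(x)$ be the part containing $x$, and let $g_\cP(x)=g_{\Pi(x)}$. The \emph{energy} and \emph{gain} of $\cP$ are
\[
\En(\cP)=\E\|g_\cP\|^2\in[0,1],\qquad
\gain(\cP)=\En(\cP)-\|g_\Omega\|^2=\E\|g_\cP-g_\Omega\|^2.
\]
Refining a partition cannot lower its energy. If $f$ is constant on the parts of $\cP$, then
\begin{equation}\label{eq:loss}
\loss(f)=\E\|Y\|^2-\En(\cP)+\E\|f-g_\cP\|^2 .
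\end{equation}
A \emph{bare tree} has unlabeled leaves, and we identify it with its partition.

Let $h$ be the binary entropy function and $c(p)=h(p)/p$. The \emph{price} of a box is
\[
\price(R)=\sum_{i=1}^n c(\mu_i(R_i)).
\]
We have $c(1)=0$ and $c(p)\ge\ln(1/p)\ge1-p$. In particular, $\mu(R)\ge e^{-\price(R)}$.

A \emph{cover} is a probability distribution $w$ over boxes. Draw $R\sim w$, and then draw $x$ from $\mu$ conditioned on $R$. The law of $x$ has density $\rho_w=\E_{R\sim w}[\one_R/\mu(R)]$ with respect to $\mu$. We put $\defect(w)=\E_\mu|\rho_w-1|$.

\section{Main Theoretical Results}

This section defines the splitting rule, states the guarantee for one top-down pass, and proves Theorem~\ref{thm:main}. The computation of covers is deferred to Section~\ref{sec:impl}.

\subsection{The Top-Down Algorithm}

Fix $s\ge2$ and $\epsilon\in(0,1/2)$, and set
\[
\beta=\frac{60\ln s}{\epsilon},\qquad B=\frac{40}{\epsilon},\qquad
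\gamma=\frac{\epsilon}{20},\qquad \theta=\frac{\epsilon}{240\beta},\qquad
\tau=s^{-1/(\theta\epsilon)}.
\]
The \emph{value} of a cover is
\[
\val(w)=\E_{R\sim w}\Bigl[\|g_R\|^2-\frac{\price(R)}{\beta}\Bigr]-B\cdot\defect(w).
\]
A cover is \emph{good} if its value is within $\gamma$ of the maximum over all covers.

\begin{lemma}[Good Covers Can Be Computed]\label{lem:cover}
There is a number $q=s^{-O(1/\epsilon^4)}$ and an algorithm that, in time $\poly(m,k,\log(1/\delta))\exp(\poly(\log s,1/\epsilon))$, outputs a cover in which every proper side of every box has mass in $[q,1-q]$. The cover is good with probability at least $1-\delta$.
\end{lemma}

\begin{algorithm}[h]
\caption{One top-down pass. All masses are relative to the box on which the pass is run.}
\label{alg:grow}
\begin{algorithmic}[1]
\STATE \textbf{function} Grow$(s,\epsilon)$
\STATE Let $T^\circ$ consist of one unmarked leaf.
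\WHILE{some unmarked leaf $\ell$ has mass at least $\tau$}
\STATE Compute a cover $w$ of $\ell$ by Lemma~\ref{lem:cover}, with failure probability $\epsilon\tau q/2$.
\IF{$w$ is concentrated on $\ell$ itself}
\STATE Mark $\ell$.
\ELSE
\STATE Draw a pair $(R,i)$ with $R_i\ne\ell_i$, with probability proportional to $w(R)/\Pr[x_i\in R_i\mid x\in\ell]$.
\STATE Split $\ell$ on the test $x_i\in R_i$.
\ENDIF
\ENDWHILE
\STATE \textbf{return} $T^\circ$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantee for One Pass}

\begin{theorem}\label{thm:pass}
Algorithm~\ref{alg:grow} returns a bare tree $T^\circ$ with at most $1/(\tau q)=s^{O(\log s/\epsilon^4)}$ leaves. For every partition $\cP$ into at most $s$ boxes,
\[
\E[\En(T^\circ)]\ge\En(\cP)-3\epsilon .
\]
\end{theorem}

\subsection{Proof of the Main Theorem}

Fix a partition $\cP$ into at most $s$ boxes. Our potential is the entropy of $\Pi$ given the current leaf. It starts at no more than $\ln s$, and the algorithm cannot observe it.

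We first show that intersecting a good cover with $\cP$ explains almost nothing more about the label (Lemmas~\ref{lem:price} and~\ref{lem:stable}). So if $\cP$ predicts the label, the boxes of the cover must be correlated with $\Pi$. Independence lets us attribute this correlation to single sides (Lemma~\ref{lem:sides}). Hence a random split lowers the potential in proportion to its own entropy (Lemma~\ref{lem:score}).

The first lemma is proved in Appendix~\ref{app:price}.

\begin{lemma}[Price of a Partition]\label{lem:price}
For $p,p'\in(0,1]$ we have $c(pp')\le c(p)+c(p')$. For every partition into at most $s$ boxes, $\E[\price(\Pi)]\le3\ln s$.
\end{lemma}

Given a cover $w$, let $\bar\E$ denote expectation over $R\sim w$, over $x$ drawn from $\mu$ conditioned on $R$, and with $Q=\Pi(x)$.

\begin{lemma}[Good Covers Are Stable]\label{lem:stable}
Every good cover $w$ satisfies
\[
\E_{R\sim w}\price(R)\le2\beta,\qquad
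\defect(w)\le\frac{\epsilon}{20},\qquad
\bar\E\|g_{R\cap Q}-g_R\|^2\le\frac{\epsilon}{10}.
\]
\end{lemma}

\begin{proof}
The cover concentrated on $\Omega$ has nonnegative value, so $\val(w)\ge-\gamma\ge-1$. Since $\|g_R\|\le1$, each of the two penalty terms in $\val(w)$ is at most $2$. This gives the first two bounds.

Let $w'$ be the law of $R\cap Q$. Given $R$ and $Q$, the point $x$ is distributed as $\mu$ conditioned on $R\cap Q$. Hence $\rho_{w'}=\rho_w$, and the two covers have the same defect.

By subadditivity of $c$, the price of $R\cap Q$ is at most $\price(R)$ plus the price of $R\cap Q$ inside $R$. By Lemma~\ref{lem:price}, applied inside $R$, the second term has mean at most $3\ln s$. Also, $g_R$ is the conditional mean of $g_{R\cap Q}$ given $R$. Therefore
\[
\gamma\ge\val(w')-\val(w)\ge\bar\E\|g_{R\cap Q}-g_R\|^2-\frac{3\ln s}{\beta}.
\]
Finally, $\gamma+3\ln s/\beta=\epsilon/10$.
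\end{proof}

For a box $R$, let $Z_i=\one[x_i\in R_i]$, where $x\sim\mu$, and define
\[
\Info(R)=\sum_{i=1}^n\frac{I(Z_i;\Pi)}{\mu_i(R_i)},\qquad
a_R(Q)=\frac{\mu(Q\cap R)}{\mu(Q)\mu(R)}\quad(Q\in\cP).
\]
Thus $a_R$ is the likelihood ratio of the law of $\Pi$ given $x\in R$ to the law of $\Pi$.

\begin{lemma}[From Boxes to Sides]\label{lem:sides}
For every box $R$, we have $\E_\mu\bigl(\sqrt{a_R(\Pi)}-1\bigr)^2\le8\Info(R)$.
\end{lemma}

\begin{proof}
Let $a_i=\mu_i(\Pi_i\cap R_i)/(\mu_i(\Pi_i)\mu_i(R_i))$, so that $a:=a_R(\Pi)=\prod_ia_i$. For $S\subseteq[n]$, the product $\prod_{i\in S}a_i$ is the likelihood ratio of $\Pi$ given that $x_i\in R_i$ for all $i\in S$. Each such product therefore has mean $1$. So does
\[
W=\prod_i\frac{1+a_i}{2}.
\]
Put $\kappa=\sum_i\E(\sqrt{a_i}-1)^2$. The event $Z_i=1$ contributes $\mu_i(R_i)\E[a_i\ln a_i]$ to $I(Z_i;\Pi)$, and the contribution of $Z_i=0$ is nonnegative. Since $t\ln t-t+1\ge(\sqrt t-1)^2$, we obtain $\kappa\le\Info(R)$.

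For $t=(1+a_i)/2$ we have
\[
-\ln t+t-1\le\frac{(t-1)^2}{t}=\frac{(a_i-1)^2}{2(1+a_i)}\le(\sqrt{a_i}-1)^2 .
\]
Taking means and summing gives $\E[-\ln W]\le\kappa$. Hence
\[
\E(\sqrt W-1)^2=2\E[1-\sqrt W]\le\E[-\ln W]\le\kappa .
\]

Now write $\sqrt a=WU$, where
\[
U=\prod_i\Bigl(1-\frac{(\sqrt{a_i}-1)^2}{1+a_i}\Bigr).
\]
Each factor lies in $[0,1]$, so $U\in[0,1]$ and $\E[1-U]\le\kappa$. Using $\E a=\E W=1$ and $W\le2+2(\sqrt W-1)^2$, we conclude that
\[
\E(\sqrt a-1)^2=2\E[W(1-U)]\le4\E[1-U]+4\E(\sqrt W-1)^2\le8\kappa.\qedhere
\]
\end{proof}

The next lemma takes the place of the influence inequality of \cite{osss} in the analyses of \cite{blt,source}.

\begin{lemma}[Information per Split]\label{lem:score}
Let $w$ be a good cover, and suppose that $\gain(\cP)\ge\epsilon$. Then some box of $w$ has a proper side. Draw a proper side $R_i$ with probability proportional to $w(R)/\mu_i(R_i)$, and let $Z=\one[x_i\in R_i]$. Averaging over this draw,
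\[
\E[I(Z;\Pi)]\ge\theta\,\E[H(Z)].
\]
\end{lemma}

\begin{proof}
Let $u=g_\cP-g_\Omega$ and $v=\gain(\cP)$. Then $\|u\|\le2$, $\E_\mu u=0$, and $\E_\mu\langle u,g\rangle=\E_\mu\|u\|^2=v$. By Lemma~\ref{lem:stable} the defect is at most $v/20$, so
\[
\bar\E\langle u,g\rangle\ge0.9v,\qquad \bar\E\|u\|^2\le1.2v .
\]
The function $u$ is constant on $Q$. By Cauchy--Schwarz and Lemma~\ref{lem:stable},
\begin{align*}
0.9v\le\bar\E\langle u,g_{R\cap Q}\rangle
&=\bar\E\langle u,g_{R\cap Q}-g_R\rangle+\E_{R\sim w}\langle u_R,g_R\rangle\\
&\le\sqrt{1.2v\cdot0.1v}+\E_{R\sim w}\|u_R\| .
\end{align*}
Thus $\E_{R\sim w}\|u_R\|\ge0.55v$.

With $a=a_R(\Pi)$ we have $u_R=\E_\mu[u(a-1)]$. Factor $a-1=(\sqrt a-1)(\sqrt a+1)$ and use $(\sqrt a+1)^2\le2(a+1)$. Cauchy--Schwarz and Lemma~\ref{lem:sides} give
\[
\|u_R\|^2\le16\Info(R)\,\bigl(v+\E[\|u\|^2\mid x\in R]\bigr).
\]
Take square roots, average over $R\sim w$, and apply Cauchy--Schwarz once more. This yields
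\[
(0.55v)^2\le16\cdot2.2v\cdot\E_{R\sim w}\Info(R),
\]
so $\E_{R\sim w}\Info(R)\ge v/120\ge\epsilon/120$.

Sides that are not proper contribute nothing to $\Info$ or to $\price$. In particular, a proper side exists. If $A$ is the normalizing constant of the draw, then
\[
A\,\E[I(Z;\Pi)]=\E_{R\sim w}\Info(R)\ge\frac{\epsilon}{120},\qquad
A\,\E[H(Z)]=\E_{R\sim w}\price(R)\le2\beta .
\]
The ratio of these two bounds is $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pass}]
Only leaves of mass at least $\tau$ are split, and each child receives at least a $q$ fraction of the mass. So there are at most $1/(\tau q)$ leaves and at most $2/(\tau q)$ calls to Lemma~\ref{lem:cover}. Consider the ideal process in which each call is conditioned on returning a good cover. It can be coupled with the real process so that they differ with probability at most $\epsilon$. Energies lie in $[0,1]$, so it suffices to prove the bound for the ideal process with $2\epsilon$ in place of $3\epsilon$.

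For a box $\ell$, let $\gain_\ell(\cP)$ be the gain of $\cP$ restricted to $\ell$. Grow a tree $T^*$ with the same random splitting rule, but split a leaf $\ell$ exactly when $\gain_\ell(\cP)\ge\epsilon$, whatever its mass. The rule is well defined by Lemma~\ref{lem:score}, and $T^*$ is finite because all splits are proper.

Let $S(\ell)$ be the expected entropy of the leaf distribution of the subtree grown from $\ell$. We claim that $S(\ell)\le H(\Pi\mid x\in\ell)/\theta$. This is clear if $\ell$ is not split. Otherwise work inside $\ell$. The chain rule, induction on $|\ell|$, and Lemma~\ref{lem:score} give
\[
S(\ell)\le\E\Bigl[H(Z)+\frac{H(\Pi\mid Z)}{\theta}\Bigr]
\le\frac{\E[I(Z;\Pi)+H(\Pi\mid Z)]}{\theta}=\frac{H(\Pi)}{\theta}.
\]
Thus the leaf $\ell(x)$ of $T^*$ satisfies $\E\ln(1/\mu(\ell(x)))\le(\ln s)/\theta$, where the mean is over $T^*$ and $x$. By Markov's inequality and the choice of $\tau$, its mass is below $\tau$ with probability at most $\epsilon$.

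Obtain $T'$ by cutting each path of $T^*$ at its first node of mass below $\tau$. Using the same random choices, the ideal output $T^\circ$ refines $T'$. Each leaf of $T'$ either has gain below $\epsilon$ or has mass below $\tau$. Leaves of the second kind have expected total mass at most $\epsilon$, and their gain is at most $1$. The common refinement of $T'$ and $\cP$ has energy
\[
\En(T')+\sum_{\ell\in T'}\mu(\ell)\gain_\ell(\cP),
\]
which is at least $\En(\cP)$. Taking means gives $\E[\En(T^\circ)]\ge\E[\En(T')]\ge\En(\cP)-2\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the theorem with $8\epsilon$ in place of $\epsilon$. Start with a single leaf and proceed in rounds. A \emph{trial} runs Algorithm~\ref{alg:grow} inside every leaf of the current bare tree $T^\circ$. In each round, make $O(\epsilon^{-1}\log(1/(\epsilon\delta)))$ independent trials. Estimate the energy increase of each to within $\epsilon/2$, by sampling labels in its leaves. If some estimate is at least $3\epsilon/2$, adopt that trial. Otherwise stop.

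We take enough samples that all estimates are accurate except with probability $\delta/4$. Each adopted trial then raises the energy by at least $\epsilon$, so at most $1/\epsilon$ trials are adopted. We enforce this limit in all cases. The final size is at most $(\tau q)^{-1/\epsilon}=s^{O(\log s/\epsilon^5)}$.

Suppose that, at the start of a round, some $s$-refinement of $T^\circ$ has energy above $\En(T^\circ)+6\epsilon$. Apply Theorem~\ref{thm:pass} in each leaf, with that leaf's own partition. The increase in a trial then has mean at least $3\epsilon$. It lies in $[0,1]$, so it is at least $2\epsilon$ with probability at least $\epsilon$. By a union bound over rounds, except with a further probability $\delta/4$, the algorithm does not stop in such a round. Hence every $s$-refinement of the final tree has energy at most $\En(T^\circ)+6\epsilon$.

Label each leaf $\ell$ with an empirical mean of labels. Except with probability $\delta/4$, every such mean is within $\sqrt\epsilon$ of $g_\ell$. By \eqref{eq:loss}, the labeled tree satisfies $\loss(T)\le\loss(f)+7\epsilon$ for every $f$ in the theorem.

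Finally, suppose that $\mu$ is unknown. From $\poly(m/\epsilon,\log(1/\delta))$ samples, form the product $\hat\mu$ of the empirical marginals. Except with probability $\delta/4$, it is within $\epsilon/8$ of $\mu$ in total variation. Run the algorithm on $\hat\mu$, and route unseen values arbitrarily. We may assume that $f$ takes values in the unit ball, since projecting onto the ball does not increase its loss. Squared errors then lie in $[0,4]$, so replacing $\hat\mu$ by $\mu$ changes each of the two losses by at most $\epsilon/2$. The running time is accounted for in Section~\ref{sec:time}.
\end{proof}

\section{Algorithmic Implications and Implementation}\label{sec:impl}

A good cover nearly solves a concave program with one variable for every box. We first show how to optimize over a single box. We then use that routine to prove Lemma~\ref{lem:cover}, and derive the two corollaries.

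\subsection{Searching for One Box}

\begin{lemma}[Box Search]\label{lem:box}
Let $F:\Omega\to[-1,1]$, and suppose we can obtain independent unbiased estimates of $F(x)$, lying in $[-1,1]$, at any $x$. Let $b\ge1$ and $\zeta\in(0,1)$, and put
\[
V(R)=F_R-\price(R)/b,\qquad q=e^{-30b/\zeta}.
\]
In time $\poly(m,\log(1/\delta))\exp(\poly(b/\zeta))$ one can output a box $R$ with $\price(R)\le3b$ whose proper sides have masses in $[q,1-q]$. With probability at least $1-\delta$, it satisfies $V(R)\ge\max V-\zeta$.
\end{lemma}

\begin{proof}[Proof sketch; the complete proof is in Appendix~\ref{app:box}]
Noisy influences identify a set of $\exp(O(b/\zeta))$ features that supports a nearly optimal box $Q$. We draw $\poly(b/\zeta)$ points, repeating often enough that in some trial they all lie in $Q$. We then choose the sides of $R$ one at a time. The drawn points stand in for the sides of $Q$ that have not yet been replaced. The error at each feature is proportional to the prices of the two sides involved, so the total error does not grow with the number of features.
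\end{proof}

\subsection{Computing a Good Cover}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For $\phi:\Omega\to[-B,B]$, define
\[
\Psi_\phi(R)=\|g_R\|^2-\frac{\price(R)}{\beta}-(\phi_R-\phi_\Omega).
\]
Since $\E_{R\sim w}[\phi_R-\phi_\Omega]=\E_\mu[\phi(\rho_w-1)]$, we have
\begin{equation}\label{eq:dual}
\val(w)=\min_\phi\E_{R\sim w}\Psi_\phi(R).
\end{equation}
Set $b=\beta(B+3)$ and $\zeta=\gamma/(8(B+3))$. Then $q=e^{-30b/\zeta}=s^{-O(1/\epsilon^4)}$.

\emph{Maximizing $\Psi_\phi$.} Let $Q$ be a maximizer. Comparing it with $\Omega$ gives $\price(Q)\le\beta(1+2B)\le2b$. Draw $r=\lceil16/\gamma\rceil$ labeled examples from $\mu$, and let $y$ be their mean label. With probability at least $e^{-2br}$, all of the points lie in $Q$. Conditioned on this, $\E\|y-g_Q\|^2\le1/r$, so $\|y-g_Q\|^2\le\gamma/8$ with probability at least $1/2$.

Apply Lemma~\ref{lem:box}, with failure probability $1/2$, to
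\[
F(x)=\frac{2\langle y,g(x)\rangle-\|y\|^2-\phi(x)}{B+3}.
\]
One label query gives an unbiased estimate of $F(x)$ in $[-1,1]$. For every box $R$,
\[
(B+3)V(R)=\Psi_\phi(R)-\phi_\Omega-\|y-g_R\|^2 .
\]
So, with probability at least $e^{-2br}/4$, the returned box has $\Psi_\phi(R)\ge\Psi_\phi(Q)-\gamma/4$. Repeat $O(e^{2br}\log(1/\delta'))$ times. Estimate $\Psi_\phi$ to within $\gamma/8$ for each candidate, and keep the best. Except with probability $\delta'$, it is within $\gamma/2$ of the maximum.

\emph{Building the cover.} Let $G=e^{3b}$, $\nu=\gamma/(2G)$, $M=\lceil4B^2G/\gamma^2\rceil$ and $\delta'=\delta/M$. Start with $\phi_1=0$. For $j=1,\dots,M$, use the procedure above to find a box $R^j$ for $\phi_j$, and put
\[
d_j=\frac{\one_{R^j}}{\mu(R^j)}-1,\qquad
\phi_{j+1}=\operatorname{clip}_{[-B,B]}(\phi_j+\nu d_j).
\]
A value $\phi_j(x)$ is computed by replaying these updates at $x$. Output the uniform distribution $w$ on $R^1,\dots,R^M$.

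In $L^2(\mu)$ we have $\|d_j\|^2\le1/\mu(R^j)\le G$. Fix $\phi:\Omega\to[-B,B]$. Clipping does not increase the distance to $\phi$, so
\[
\|\phi_{j+1}-\phi\|^2\le\|\phi_j-\phi\|^2-2\nu\langle\phi-\phi_j,d_j\rangle+\nu^2G .
\]
Summing over $j$ gives
\[
\frac1M\sum_j\langle\phi-\phi_j,d_j\rangle\le\frac{B^2}{2\nu M}+\frac{\nu G}{2}\le\frac\gamma2 .
\]
Except with probability $\delta$, all $M$ searches succeed. By \eqref{eq:dual}, we then have
\[
\Psi_{\phi_j}(R^j)\ge\max_R\Psi_{\phi_j}(R)-\frac\gamma2\ge\max_{w'}\val(w')-\frac\gamma2
\]
for every $j$. Since $\Psi_\phi(R^j)=\Psi_{\phi_j}(R^j)-\langle\phi-\phi_j,d_j\rangle$, averaging gives $\E_{R\sim w}\Psi_\phi(R)\ge\max_{w'}\val(w')-\gamma$. This holds for every $\phi$, so $w$ is good by \eqref{eq:dual}.
\end{proof}

\subsection{Runtime}\label{sec:time}

The numbers $b$, $1/\zeta$ and $r$ are polynomial in $\log s$ and $1/\epsilon$. A cover therefore takes $\exp(\poly(\log s,1/\epsilon))\log(1/\delta)$ calls to Lemma~\ref{lem:box}, which gives the time bound in Lemma~\ref{lem:cover}. The algorithm of Theorem~\ref{thm:main} computes at most one cover for each node of each trial. The total number of such nodes is $s^{O(\log s/\epsilon^5)}\log(1/\delta)$. All remaining work consists of estimating means of bounded variables, and Hoeffding's inequality bounds its cost. Multiplying these bounds gives the running time in Theorem~\ref{thm:main}.

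\subsection{Classification and Communication}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
Encode the classes as standard basis vectors, and apply Theorem~\ref{thm:main} with accuracy $\epsilon^2/4$. In each leaf, predict a largest coordinate of its label. Let $\cP$ be the common refinement of $T$ and an optimal tree of size at most $s$. The theorem, applied with $f=g_\cP$, and \eqref{eq:loss} give $\E\|T-g_\cP\|^2\le\epsilon^2/4$.

The optimal tree has accuracy at most $\E\max_j(g_\cP)_j$. On each part of $\cP$, the probability of our predicted class is within $2\|T-g_\cP\|_\infty$ of this maximum. The excess error is therefore at most $2\E\|T-g_\cP\|\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cc}]
A protocol of length $d$ is a tree on two features with at most $2^d$ leaves. Conversely, a deterministic two-party protocol with $S$ leaves can be converted, in polynomial time, into one of length $O(\log S)$ that computes the same function \cite[Lemma~2.8]{kn}.

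For $j=1,2,\dots$, apply Corollary~\ref{cor:class} with $s=2^j$ and $\delta=1/3$, and compute the error of the result from the table. Stop when it is at most $\eta+\epsilon$. With probability at least $2/3$ this happens by $j=d$. Converting the tree proves the first claim.

Choose a constant $C$ such that step $j$ takes time at most $\poly(N)\,2^{(j/\epsilon)^C}$. For the second claim, run only the steps with $(j/\epsilon)^C\le\log_2N$. This takes polynomial time. If none succeeds, output the protocol in which one party sends its input and the other sends the answer. If $(d/\epsilon)^C\le\log_2N$, the previous analysis applies. Otherwise this fallback has length at most $\log_2N+2\le(d/\epsilon)^C+2$, and any successful step has $j<d$.
\end{proof}

\section{Conclusion}

On every finite product space, a top-down algorithm can match the best tree of size $s$ to within any fixed additive error using $s^{O(\log s)}$ leaves. The labels may be arbitrary, and the size does not depend on the alphabets. The proof measures progress by the information revealed about an unknown competitor. A near-optimal cover supplies this information for every competitor that still predicts the label.

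\section{Limitations}

Our splitting rule is not the influence rule of \cite{blt,source} or the Gini rule of CART, and the theorem gives no guarantee for those rules. Its running time is far from practical, and it uses label queries. The exponent of the size is polynomial in $1/\epsilon$, whereas it is polylogarithmic in the noiseless Boolean results. Independence is used in Lemmas~\ref{lem:price}, \ref{lem:sides} and~\ref{lem:box}. For ordered features, the output uses subset splits even if the competitor uses only thresholds.

\section{Future Direction}

We do not know whether $s^{O(\log s)}$ can be replaced by $\poly(s)$, at constant $\epsilon$, within quasi-polynomial time. For two features, this asks for a constant-factor approximation of distributional communication complexity with an additive slack in the error. It would also be useful to extend Theorem~\ref{thm:main} to mixtures of product distributions, where the learner must gain information about the hidden component as well as the competing tree.

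\begin{thebibliography}{99}
\bibitem{akk} S.~Arora, D.~Karger and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. STOC, 1995.
\bibitem{behr} M.~Bedaywi, S.~Emmons, N.~Haghtalab and S.~Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.
\bibitem{bglt} G.~Blanc, N.~Gupta, J.~Lange and L.-Y.~Tan. Universal guarantees for decision tree induction via a higher-order splitting criterion. NeurIPS, 2020.
\bibitem{blqt} G.~Blanc, J.~Lange, M.~Qiao and L.-Y.~Tan. Properly learning decision trees in almost polynomial time. Journal of the ACM, 2022.
\bibitem{blt} G.~Blanc, J.~Lange and L.-Y.~Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. ITCS, 2020.
\bibitem{bltagn} G.~Blanc, J.~Lange and L.-Y.~Tan. Provable guarantees for decision tree induction: the agnostic setting. ICML, 2020.
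\bibitem{bgmnw} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen and D.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016. arXiv:1506.07216.
\bibitem{cart} L.~Breiman, J.~Friedman, R.~Olshen and C.~Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.
\bibitem{eh} A.~Ehrenfeucht and D.~Haussler. Learning decision trees from random examples. Information and Computation, 1989.
\bibitem{fk} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
\bibitem{ghm} S.~Gaspers, T.~Z.~He and S.~Mackenzie. NP-hardness and additive inapproximability of deterministic communication complexity. arXiv:2508.05597.
\bibitem{ggr} O.~Goldreich, S.~Goldwasser and D.~Ron. Property testing and its connection to learning and approximation. Journal of the ACM, 1998.
\bibitem{gkk} P.~Gopalan, A.~Kalai and A.~Klivans. Agnostically learning decision trees. STOC, 2008.
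\bibitem{hjr} P.~Harsha, R.~Jain and J.~Radhakrishnan. Partition bound is quadratically tight for product distributions. ICALP, 2016.
\bibitem{hil} S.~Hirahara, R.~Ilango and B.~Loff. Communication complexity is NP-hard. Preprint, 2025.
\bibitem{jayram} T.~S.~Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. APPROX--RANDOM, 2009.
\bibitem{kol} G.~Kol. Interactive compression for product distributions. STOC, 2016.
\bibitem{kn} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{kw} E.~Kushilevitz and E.~Weinreb. On the complexity of communication complexity. STOC, 2009.
\bibitem{extropy} F.~Lad, G.~Sanfilippo and G.~Agr\`o. Extropy: complementary dual of entropy. Statistical Science, 2015.
\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{osss} R.~O'Donnell, M.~Saks, O.~Schramm and R.~Servedio. Every decision tree has an influential variable. FOCS, 2005.
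\bibitem{c45} J.~R.~Quinlan. \emph{C4.5: Programs for Machine Learning}. Morgan Kaufmann, 1993.
\bibitem{sherstov} A.~Sherstov. Compressing interactive communication under product distributions. FOCS, 2016.
\bibitem{source} A.~Soltani Moakhar, F.~Ghahremani, K.~Banihashem and M.~Hajiaghayi. Decision tree learning on product spaces. ICML, 2026. arXiv:2605.12983.
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\end{thebibliography}

\appendix

\section*{Appendix Roadmap}
Appendix~\ref{app:proofs} proves Lemmas~\ref{lem:price} and~\ref{lem:box}. Appendix~\ref{app:examples} gives two examples that explain the choice of potential.

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:price} (Price of a Partition)}\label{app:price}

The function $\psi(p)=-\ln(1-p)/p$ is increasing on $(0,1)$. The derivative of $t\mapsto c(e^{-t})$ is $\psi(e^{-t})$. So this function is concave, and it vanishes at $t=0$. It is therefore subadditive, which is the first claim.

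For the second claim we use the inequality
\begin{equation}\label{eq:extropy}
\sum_jh(p_j)\le3\sum_jp_j\ln\frac1{p_j}
\end{equation}
for probability vectors $(p_j)$, a weak form of a bound in \cite{extropy}. If $p_j\le1/2$, then $\psi(p_j)\le\psi(1-p_j)$, which says that $(1-p_j)\ln\frac1{1-p_j}\le p_j\ln\frac1{p_j}$. At most one index has $p_j>1/2$. For it, $(1-p_j)\ln\frac1{1-p_j}\le\sum_{l\ne j}p_l\ln\frac1{p_l}$, since $p_l\le1-p_j$ for $l\ne j$. Adding these bounds proves \eqref{eq:extropy}.

Fix a feature $i$ and the values of all other features. The parts that meet this line have $i$-th sides that partition $\Omega_i$. Let $p_j$ be their masses. On the line, $c(\mu_i(\Pi_i))$ has mean $\sum_jh(p_j)$, and $\ln(1/\mu_i(\Pi_i))$ has mean $\sum_jp_j\ln(1/p_j)$. Apply \eqref{eq:extropy}, average over lines, and sum over $i$:
\[
\E[\price(\Pi)]\le3\,\E\ln\frac1{\mu(\Pi)}=3H(\Pi)\le3\ln s .
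\]
This completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:box} (Box Search)}\label{app:box}

Put $\alpha=\zeta/5$, so that $q=e^{-6b/\alpha}$. Let $V^*=\max V$. Since $V^*\ge V(\Omega)\ge-1$, a maximizer has price at most $2b$. Every box with $V\ge V^*-3\alpha$ has price at most $3b$. For $A\subseteq\Omega_i$, we abbreviate $c(\mu_i(A))$ to $c(A)$.

\paragraph{Step 1: trimming.}
To \emph{trim} a box, replace every side of mass greater than $1-q$ by the whole alphabet. A replaced side of mass $1-r$ has price at least $r\ln(1/r)\ge6br/\alpha$. If the box has price at most $3b$, these numbers $r$ sum to at most $\alpha/2$. Trimming then moves the conditional distribution by at most $\alpha/2$ in total variation, and it does not raise the price. So it lowers $V$ by at most $\alpha$.

The remaining proper sides have masses in $[e^{-3b},1-q]\subseteq[q,1-q]$. Each has price at least $q$, so there are at most $3b/q$ of them.

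\paragraph{Step 2: discarding features.}
Let $F=\sum_{U\subseteq[n]}F^{=U}$ be the orthogonal (Efron--Stein) decomposition in $L^2(\mu)$ \cite[Section~8.3]{odonnell}. Components indexed by different sets are orthogonal, and $\E[F\mid x_S]=\sum_{U\subseteq S}F^{=U}$. Define
\[
\Inf_i=\sum_{U\ni i}2^{-|U|}\|F^{=U}\|^2 .
\]
Since $|U|2^{-|U|}\le1/2$, these numbers sum to at most $1/2$.

Obtain $x'$ from $x\sim\mu$ by resampling each coordinate independently with probability $1/2$. Obtain $x''$ from $x'$ by resampling coordinate $i$. Then $\Inf_i=\E[F(x)(F(x')-F(x''))]$, so $\Inf_i$ can be estimated by sampling.

Let $\lambda=\alpha^2e^{-4b}q/(3b)$. Estimate each $\Inf_i$ to within $\lambda/4$, with total failure probability $\delta/3$. Let $S$ consist of the features whose estimate is at least $3\lambda/4$. When the estimates are accurate, $|S|\le1/\lambda$, and $\Inf_i<\lambda$ outside $S$. If $|S|>1/\lambda$, output $\Omega$.

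Let $P$ be a trimmed maximizer of $V$, with side masses $p_i$. Expanding $\one_P=\prod_i(p_i+(\one_{P_i}-p_i))$ shows that $\one_P^{=U}=0$ unless every side indexed by $U$ is proper. It also shows that
\[
\sum_U2^{|U|}\|\one_P^{=U}\|^2=\prod_i\bigl(p_i^2+2p_i(1-p_i)\bigr)\le1 .
\]
Let $Q$ agree with $P$ on $S$ and have full sides elsewhere. By independence, $F_Q$ is the mean of $\E[F\mid x_S]$ over $P$. Cauchy--Schwarz now gives
\[
|F_P-F_Q|=\frac{1}{\mu(P)}\Bigl|\sum_{U\not\subseteq S}\langle F^{=U},\one_P^{=U}\rangle\Bigr|
\le e^{2b}\Bigl(\sum_{i\notin S:\,P_i\ne\Omega_i}\Inf_i\Bigr)^{1/2}
\le e^{2b}\sqrt{3b\lambda/q}=\alpha .
\]
Thus $V(Q)\ge V^*-2\alpha$ and $\price(Q)\le2b$.

From now on we use only the features in $S$, renumbered $1,\dots,n'$, and we replace $F$ by $\E[F\mid x_S]$. Unbiased estimates of this function are obtained by drawing the other coordinates at random.

\paragraph{Step 3: one sweep.}
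Set
\[
\eta=\frac{\alpha}{56b},\qquad \xi=\frac{\alpha e^{-7b}}{8},\qquad
t=\Bigl\lceil\frac{2}{\eta^2}\ln\frac{8}{\lambda\xi}\Bigr\rceil=\poly(b/\zeta).
\]
Draw $z^1,\dots,z^t$ independently from $\mu$. For an assignment $y$ to the first $i$ features, define
\[
\hat G_i(y)=\frac1t\sum_{j=1}^tF(y,z^j_{>i}).
\]
For $i=1,\dots,n'$, choose $R_i$ as follows. Write $R_{<i}=R_1\times\dots\times R_{i-1}$. For every $a\in\Omega_i$, compute by sampling an estimate $\sigma_i(a)\in[-1,1]$ of
\[
\E[\hat G_i(x_{<i},a)\mid x_{<i}\in R_{<i}].
\]
Take enough samples that, for any fixed $z^1,\dots,z^t$, all estimates in the sweep are within $\eta$ with probability at least $3/4$. Let $R_i$ maximize
\begin{equation}\label{eq:side}
\E[\sigma_i\mid A]-c(A)/b
\end{equation}
over nonempty $A\subseteq\Omega_i$. Comparing with $A=\Omega_i$ shows that $c(R_i)\le2b$.

A maximizer can be found by sorting the values in decreasing order of $\sigma_i$ and trying each prefix. To see this, let $\omega$ be the best value of \eqref{eq:side} on a prefix. Let $L(p)$ interpolate linearly between the points $(\mu_i(A),\E[\sigma_i\one_A])$ given by the prefixes, including the empty one. The function $L(p)-h(p)/b-\omega p$ is nonpositive at these points and convex between them, so it is nonpositive everywhere. Every set $A$ satisfies $\E[\sigma_i\one_A]\le L(\mu_i(A))$. Hence \eqref{eq:side} is at most $\omega$ for every nonempty $A$.

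\paragraph{Step 4: analysis of the sweep.}
With probability at least $e^{-2bt}$, all the $z^j$ lie in $Q$. Condition on this event. Define
\[
G_i(y)=\E[F(y,z_{>i})\mid z\in Q],\qquad
D_i=\{y:|\hat G_i(y)-G_i(y)|>\eta\}.
\]
Hoeffding's inequality gives $\E\,\mu(D_i)\le2e^{-t\eta^2/2}\le\lambda\xi/4$. Since $n'\le1/\lambda$, Markov's inequality gives $\sum_i\mu(D_i)\le\xi$ with probability at least $3/4$. Assume that this holds and that all the $\sigma_i$ are accurate. These events together have conditional probability at least $1/2$. The rest of the argument is deterministic, so the dependence of the $R_i$ on the $z^j$ causes no difficulty.

Consider the hybrid boxes $H_i=R_1\times\dots\times R_i\times Q_{i+1}\times\dots\times Q_{n'}$. We show by induction that
\begin{equation}\label{eq:hybrid}
V(H_i)\ge V(Q)-\alpha .
\end{equation}
This holds for $H_0=Q$. If it holds for $i-1$, then $\price(H_{i-1})\le3b$, and hence $\sum_{l\le i}c(R_l)\le5b$.

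For $l\le i$ and $a\in\Omega_l$, let
\[
e_l(a)=\E[G_l(x_{<l},a)\mid x_{<l}\in R_{<l}]-\sigma_l(a).
\]
We have $F_{H_l}=\E[\sigma_l+e_l\mid R_l]$ and $F_{H_{l-1}}=\E[\sigma_l+e_l\mid Q_l]$. Since $R_l$ does at least as well as $Q_l$ in \eqref{eq:side},
\[
V(H_l)-V(H_{l-1})\ge\E[e_l\mid R_l]-\E[e_l\mid Q_l].
\]
We can write $e_l=e_l'+e_l''$ with
\[
|e_l'(a)|\le2\eta,\qquad
|e_l''(a)|\le2\Pr[(x_{<l},a)\in D_l\mid x_{<l}\in R_{<l}].
\]
Conditioning $\mu_l$ on a set $A$ moves it by $1-\mu_l(A)\le c(A)$ in total variation. So $e_l'$ contributes at most $4\eta(c(R_l)+c(Q_l))$ in absolute value. Both $R_{<l}\times R_l$ and $R_{<l}\times Q_l$ have mass at least $e^{-7b}$. So $e_l''$ contributes at most $4e^{7b}\mu(D_l)$. Summing over $l\le i$,
\[
V(Q)-V(H_i)\le4\eta(5b+2b)+4e^{7b}\xi=\alpha .
\]
This proves \eqref{eq:hybrid}. The final box $H_{n'}$ has $V\ge V^*-3\alpha$ and price at most $3b$. After trimming, it has $V\ge V^*-4\alpha$.

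\paragraph{Step 5: repetition.}
Run $O(e^{2bt}\log(3/\delta))$ independent sweeps. Discard the outputs of price above $3b$, trim the others, and add $\Omega$ as a candidate. Except with probability $\delta/3$, some candidate has $V\ge V^*-4\alpha$. Estimate $V$ to within $\alpha/2$ for every candidate, with total failure probability $\delta/3$, and return the best. It has $V\ge V^*-5\alpha=V^*-\zeta$.

The bounds on the price and on the side masses hold for every candidate. Both $1/\lambda$ and $e^{2bt}$ are at most $\exp(\poly(b/\zeta))$, which gives the running time.\qed

\section{Worked Examples}\label{app:examples}

\subsection{Impurity and Influence See Almost No Progress}\label{app:ip}

Take two uniform features $x,y\in\{0,1\}^d$ and the label $g(x,y)=(-1)^{x\cdot y}$. A tree with at most $2^{d+1}$ leaves computes $g$: it identifies $x$ and then makes one subset test on $y$. For a box $\ell=A\times A'$, Parseval's identity gives
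\[
\mu(\ell)\,\E_{x\in A}\bigl(\E_{y\in A'}g(x,y)\bigr)^2
\le\frac{|A||A'|}{4^d}\cdot\frac{2^d|A'|}{|A||A'|^2}=2^{-d}.
\]
So every tree with $J$ leaves has energy at most $J2^{-d}$.

Inside $\ell$, resampling $y$ changes the label with probability $\frac12\bigl(1-\E_{x\in A}(\E_{y\in A'}g)^2\bigr)$, and symmetrically for $x$. The potential of \cite{blt,source}, which is the total influence averaged over leaves, therefore lies in $[1-J2^{-d},1]$. No root split changes either quantity by more than $2^{1-d}$.

\subsection{A Cover Need Not Be Informative about Itself}

It is tempting to round a cover directly, using the entropy of its own boxes as the potential. A small defect can defeat this.

Let both features be uniformly random lines in a projective plane of order $r$. For a point $j$, let $A_j$ be the set of lines through $j$. Let $w$ be uniform on the boxes $A_j\times A_j$. Two distinct lines meet in exactly one point, so $\defect(w)=O(1/r)$.

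Draw a box $A_K\times A_K$ from $w$ and an input $x$ from that box. Fix $j$, and put $Z=\one[x_1\in A_j]$. Then $\Pr[Z=1\mid K]=1/(r+1)$ whenever $K\ne j$. Hence
\[
I(Z;K)\le H(\one[K=j])=O\Bigl(\frac{\log r}{r^2}\Bigr),\qquad
H(Z)=\Theta\Bigl(\frac{\log r}{r}\Bigr).
\]
Every side has an information-to-entropy ratio of $O(1/r)$, although every box has price $O(\log r)$. Lemma~\ref{lem:score} avoids this obstacle by measuring information about the competitor's exact partition. It uses the optimality of the cover to connect the two.

\end{document}
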